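# The sharp step-size threshold for a perturbed iterative algorithm for Lipschitz pseudocontractive mappings in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitz pseudocontractive self-mapping of a closed convex set, with $L>1$ and with a fixed point. We study the algorithm $x_{n+1}=\beta_nu_n+(1-\beta_n)(\alpha_nTx_n+(1-\alpha_n)x_n)$, for which Yao, Zhu, Kang and Liou assumed $\alpha_n^2/\beta_n\to0$. Under their remaining conditions, we prove strong convergence whenever $c=\limsup\alpha_n^2/\beta_n<2/(L^2-1)$, provided that the space is uniformly smooth, or is uniformly convex with a uniformly Gâteaux differentiable norm. Persistent perturbations of the anchor are amplified by at most $(1-c(L^2-1)/2)^{-1}$. These are the Hilbert space constants, although the one-step estimate that yields them in Hilbert space fails in $\ell_4$. Both are optimal when the space contains a Euclidean plane, as $L^p[0,1]$ does.

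*Keywords:* Strong convergence, pseudocontractive mapping, perturbation, Bernstein inequality, uniformly smooth Banach space.

*2020 MSC:* 47H06, 47H09, 47J26.

## 1. Introduction

Let $E$ be a real Banach space, with normalized duality mapping
$$J(x)=\{f\in E^*:\langle x,f\rangle=\|x\|^2=\|f\|^2\}.$$
Let $K\subset E$ be nonempty, closed and convex. A mapping $T:K\to K$ is *pseudocontractive* when $A=I-T$ is *accretive*, that is,
$$\|x-y\|\le\|x-y+r(Ax-Ay)\|,\qquad x,y\in K,\ r>0. \tag{1.1}$$

Mann's iteration can diverge for such a mapping even if it is Lipschitz [9]. In Hilbert space, Bruck [5] and Schu [16] obtained convergence by adding a vanishing pull towards an anchor $u$. Their methods were carried to Banach spaces by Chidume and Zegeye [11] and by Chidume and Udomene [10]. Yao, Zhu, Kang and Liou [18] allowed the anchor to be perturbed:
$$x_{n+1}=\beta_nu_n+(1-\beta_n)\big(\alpha_nTx_n+(1-\alpha_n)x_n\big),\qquad x_0,u_n\in K. \tag{1.2}$$

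**Theorem 1.1** ([18]). *Let $E$ be reflexive with a uniformly Gâteaux differentiable norm, and let the nonempty bounded closed convex subsets of $K$ have the fixed point property for nonexpansive mappings. Let $T:K\to K$ be an $L$-Lipschitz pseudocontraction with a fixed point. Suppose that $\alpha_n,\beta_n\in(0,1)$ satisfy*

(C1) $\beta_n\to0$ *and* $\sum\beta_n=\infty$;

(C2) $\beta_n/\alpha_n\to0$ *and* $\alpha_n^2/\beta_n\to0$;

(C3) $\dfrac1{\beta_n}\left|\dfrac{1-\beta_{n-1}}{1-\beta_n}-\dfrac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right|\to0$.

*If $u_n\to u$, then $\{x_n\}$ converges strongly to a fixed point $Qu$ of $T$.*

The requirement $\alpha_n^2/\beta_n\to0$, or its analogue, also appears in [10, 11]. However, the boundedness argument in [18] uses only that this ratio eventually stays below about $1/(2(L+1)(L+2))$. This suggests the following question.

**Question 1.2.** *How large can $c=\limsup\alpha_n^2/\beta_n$ be? How does $c$ affect the sensitivity of (1.2) to perturbations, and do the answers depend on the geometry of $E$?*

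In Hilbert space this is an elementary matter of iterative regularization (cf. [1, 5]). Expanding the square shows that $T_\alpha=(1-\alpha)I+\alpha T$ satisfies
$$\|T_\alpha x-T_\alpha y\|\le\big(1+\tfrac12(L^2-1)\alpha^2\big)\|x-y\|, \tag{1.3}$$
which leads to the threshold $c<2/(L^2-1)$. The range $c>0$ has recently received attention. For monotone operators in Hilbert or Euclidean space, Chen [8], Surina et al. [19], and Cai and Zheng [7] obtained residuals of order $n^{-1/2}$ with $\alpha_n^2\asymp\beta_n\asymp1/n$.

Inequality (1.3) fails already in the plane $\ell_4^2$, where $L^2-1$ has to be replaced by $L^2+1$ (Remark 3.4). We prove that its long-run consequence nevertheless survives. If the space in Theorem 1.1 is uniformly smooth or uniformly convex, then $c<2/(L^2-1)$ suffices, whatever the moduli of the space. In the full setting of Theorem 1.1, we show that $c<2/(L^2+1)$ suffices. In both cases the sequence in (C3) need only be bounded, and we estimate the effect of perturbations that do not vanish. The results with $L^2-1$ are sharp in spaces containing a Euclidean plane.

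The proof examines long blocks of steps. On a block, the distance to a fixed point can grow only if the underlying flow almost preserves that distance. We bound the speed and the mean curvature of such orbits by a Bernstein inequality for time-dependent accretive operators.

## 2. Preliminaries

Throughout, $T:K\to K$ is an $L$-Lipschitz pseudocontraction with $L>1$, and
$$A=I-T,\qquad \omega=\sqrt{L^2-1},\qquad \ell=L+1.$$

The space $E$ is *uniformly smooth* if and only if $E^*$ is uniformly convex. In that case $J$ is single-valued and, uniformly over $\|x\|=1$ and $\|f\|\le1$,
$$\langle x,f\rangle\to1\quad\text{implies}\quad\|f-J(x)\|\to0. \tag{2.1}$$

**Lemma 2.1** ([15]). *Let $E,K,T$ be as in Theorem 1.1 and let $u\in K$. For each $\theta>0$ there is a unique $z_\theta\in K$ with $Az_\theta=\theta(u-z_\theta)$. As $\theta\to0$, $z_\theta$ converges strongly to a fixed point $Qu$ of $T$.*

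For $x\in K$, Picard iteration solves $y(t)=e^{-t}x+\int_0^te^{s-t}Ty(s)\,ds$ within $K$. We write $S(t)x=y(t)$ and call this solution of $\dot y=-Ay$ an *orbit*. Each $S(t)$ is nonexpansive [13]. Hence $\|AS(t)x\|\le\|Ax\|$, and
$$\|S(t)x-x+tAx\|\le\tfrac12\ell t^2\|Ax\|. \tag{2.2}$$
Differentiating $\langle S(t)x-S(t)y,f\rangle\le\|x-y\|^2$ at $t=0$ gives
$$\langle Ax-Ay,f\rangle\ge0\quad\text{for every }f\in J(x-y). \tag{2.3}$$

Let $\mathcal A(E)$ be the set of bounded linear accretive operators $B$ on $E$ with $\|I-B\|\le L$. For these, $\|e^{-tB}\|\le1$ when $t\ge0$. By (2.3), $\mathcal A(E)$ is convex and closed under strong limits.

Call $(E,K)$ *reduced* if $K$ is separable, contains $0$ and spans a dense subspace of $E$. Every separable subset of $K$ lies in a separable closed convex $T$-invariant subset. Translating that subset and taking its closed span gives a reduced pair.

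The next lemma uses the standard device of smoothing by a cube measure; see [2, Chapter 6].

**Lemma 2.2.** *Let $(E,K)$ be reduced and let $\eta>0$. There are a mapping $A_\eta:K\to E$ and a strongly continuous mapping $D_\eta:K\to\mathcal A(E)$ such that, for $x,y\in K$,*
$$\|A_\eta x-Ax\|\le\eta(1+\|x\|),\qquad A_\eta y-A_\eta x=\int_0^1D_\eta(x+r(y-x))(y-x)\,dr.$$
*In particular, $\inf_{B\in\mathcal A(E)}\|Ay-Ax-B(y-x)\|=0$.*

*Proof.* Let $\{a_i\}_{i\ge1}$ be dense in $K$. Put $k_i=a_i/(1+\|a_i\|)$ and $E_0=\operatorname{span}\{k_i\}$. Take independent random variables $s_i$ with smooth densities compactly supported in $(0,2^{-i})$. Then $\zeta=\sum s_ik_i$ lies in $K$, and $\|\zeta\|\le1$. For $0<\varepsilon<\min\{1,\eta/L\}$, set
$$Gx=\mathbb E\,T((1-\varepsilon)x+\varepsilon\zeta),\qquad A_\eta=I-G.$$
The first estimate is immediate.

For fixed $m$ and small $t\in\mathbb R^m$, the same formula defines $G(x+\sum_{i\le m}t_ik_i)$, since this change only translates the first $m$ densities. Differentiating the densities shows that this is a smooth function of $t$, whose partial derivatives at $0$ are continuous in $x\in K$. Thus the directional derivative $G'(x)h$ exists for $h\in E_0$, is linear in $h$, and is continuous in $x$.

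We have $\|G'(x)h\|\le L\|h\|$. By (2.3), $\langle G'(x)h,f\rangle\le\|h\|^2$ for $f\in J(h)$. Hence $I-G'(x)$ extends to an operator $D_\eta(x)\in\mathcal A(E)$, strongly continuous in $x$. The integral formula holds on $K\cap E_0$, and therefore on $K$ by density. □

**Lemma 2.3.** *Uniformly over $B\in\mathcal A(E)$, as $\alpha\downarrow0$,*
$$\|I-\alpha B\|\le1+\tfrac12(L^2+1)\alpha^2+O(\alpha^3).$$

*Proof.* Expanding the exponential gives
$$I-\alpha B=e^{-(\alpha+\alpha^2)B}+\tfrac12\alpha^2\big(I-(I-B)^2\big)+O(\alpha^3).\qquad\square$$

For a strongly continuous $B:[0,\sigma]\to\mathcal A(E)$, let $\Phi(t,s)$, $s\le t$, be the solution operators of $\dot\xi=-B(t)\xi$. They have norm at most one. For constant $B$, the next estimate is closely related to the theorems of Sinclair [17] and Katznelson–Tzafriri [14]. For the use of Bernstein's inequality in this context, see Browder [4].

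**Lemma 2.4.** *For each $\varepsilon>0$ there is $\sigma_0=\sigma_0(L,\varepsilon)$ such that, for every such family with $\sigma\ge\sigma_0$,*
$$\left\|\int_0^\sigma\Phi(\sigma,s)B(s)\Phi(s,0)\xi\,ds\right\|\le(\omega+\varepsilon)\sigma\|\xi\|,\qquad\xi\in E.$$

*Proof.* Take unit vectors $\xi\in E$ and $f\in E^*$. For real $\lambda$, let $\Phi_\lambda$ be the solution operators for $\lambda B(t)$, and put $F(\lambda)=\langle\Phi_\lambda(\sigma,0)\xi,f\rangle$. The integral in the statement, paired with $f$, equals $-F'(1)$. Accretivity gives $|F(\lambda)|\le1$ for $\lambda\ge0$.

With $V=I-B$, successive substitution gives
$$F(\lambda)=e^{-\lambda\sigma}\sum_{m\ge0}\lambda^m\int_{0<s_1<\dots<s_m<\sigma}\langle V(s_m)\cdots V(s_1)\xi,f\rangle\,ds.$$
Thus $F$ extends to an entire function satisfying
$$|F(\lambda)|\le\exp\big(\sigma(L|\lambda|-\operatorname{Re}\lambda)\big).$$

Let $\phi=\arccos(1/L)$. On the rays $\arg\lambda=\pm\phi$ we have $L|\lambda|-\operatorname{Re}\lambda=\omega|\operatorname{Im}\lambda|$. Apply the Phragmén–Lindelöf principle to $F(\lambda)e^{\pm i\omega\sigma\lambda}$ between these rays and the positive axis. This yields
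$$|F(\lambda)|\le e^{\omega\sigma|\operatorname{Im}\lambda|},\qquad|\arg\lambda|\le\phi.$$
Consequently $G(\zeta)=F(1+\zeta/\sigma)$ satisfies $|G(\zeta)|\le e^{\omega|\operatorname{Im}\zeta|}$ for $|\zeta|\le\sigma\sin\phi$.

If the lemma failed for arbitrarily large $\sigma$, Montel's theorem would give an entire function $G$ satisfying this bound everywhere, with $|G'(0)|\ge\omega+\varepsilon$. This contradicts Bernstein's inequality [3, Chapter 11]: an entire function of exponential type at most $\omega$, bounded by $1$ on $\mathbb R$, has derivative bounded by $\omega$ on $\mathbb R$. □

For Lipschitz curves $v$ in $E$ and $j$ in $E^*$, we write $\int\langle v,dj\rangle$ for the Riemann–Stieltjes integral. Integration by parts shows that, for fixed $v$, it is continuous under uniform convergence of $j$. The next lemma bounds the curvature of an orbit that keeps its distance from a fixed point.

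**Lemma 2.5.** *For each $\varepsilon>0$ there is $\sigma=\sigma(L,\varepsilon)>0$ with the following property. Let $E$ be uniformly smooth or strictly convex. Let $y_\rho$, $0\le\rho\le1$, be orbits such that, for all $s,t\ge0$,*

(a) $y_0(t)=0$, $\|y_1(t)\|=1$ *and* $\|y_\rho(t)-y_{\rho'}(t)\|\le|\rho-\rho'|$;

(b) $\|y_\rho(t+s)-y_\rho(t)\|$ *does not depend on $t$.*

*If $j:[0,\sigma]\to E^*$ is Lipschitz and $j(t)\in J(y_1(t))$, then*
$$\int_0^\sigma\langle\dot y_1,dj\rangle\le(\omega^2+\varepsilon)\sigma.$$

*Proof.* We may assume that $(E,K)$ is reduced. Note that $A0=0$. Choose $\omega_1>\omega$ with $\omega_1^2<\omega^2+\varepsilon$, and let $\sigma\ge2\sigma_0$, where $\sigma_0=\sigma_0(L,\omega_1-\omega)$.

*Case 1: $E$ is strictly convex.* A nonexpansive mapping that preserves the distance between two points is affine on the segment joining them. So if it preserves the mutual distances of $a_1,\dots,a_m$, it also preserves those of the $m-1$ points $(1-\lambda)a_i+\lambda a_m$, $i<m$, for each $\lambda\in[0,1]$. By induction, it is affine on the convex hull of the $a_i$ (cf. Bruck [6]).

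By (a) and (b), each $S(t)$ is therefore an affine self-mapping of
$$C=\operatorname{conv}\big(\{0\}\cup\{y_1(s):s\ge0\}\big).$$
Hence $A$ is affine on $C$, with values in $Y=\overline{\operatorname{span}}\,C$. Every vector in $\operatorname{span}C$ is a positive multiple of a difference of two points of $C$. Thus $A|_C$ extends to some $B\in\mathcal A(Y)$, and $y_1(t)=e^{-tB}y_1(0)$.

Lemma 2.4 gives $\|Be^{-tB}\|\le\omega_1$ for $t\ge\sigma_0$. Hence $\|\ddot y_1(t)\|\le\omega_1^2$ for $t\ge2\sigma_0$. Integrating by parts, we obtain
$$\int_0^\sigma\langle\dot y_1,dj\rangle\le2\ell+2\sigma_0\ell^2+\omega_1^2\sigma.$$
This suffices when $\sigma$ is large in terms of $L$ and $\varepsilon$.

*Case 2: $E$ is uniformly smooth.* Fix $\rho\in(0,1]$. For $0<\delta<\rho$, put
$$v=Ay_\rho,\qquad\xi=\frac{y_\rho-y_{\rho-\delta}}\delta,\qquad w=-\dot\xi=\frac{Ay_\rho-Ay_{\rho-\delta}}\delta.$$
Then $\|\xi\|\le1$ and $\|w\|\le\ell$. Apply Lemma 2.2 with $\eta=\delta^2$, and define
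$$B(t)=\int_0^1D_\eta\big(y_\rho(t)-r\delta\xi(t)\big)\,dr,\qquad\bar v(t)=\int_0^1A_\eta\big(y_\rho(t)-r\delta\xi(t)\big)\,dr.$$
We have $w=B\xi+O(\delta)$ and $\bar v=v+O(\delta)$. The curve $y_\rho-r\delta\xi$ has derivative $-v+r\delta w$, so $\dot{\bar v}=-B\bar v+O(\delta)$. Variation of constants now shows that the same linear evolution transports both $\xi$ and $v$:
$$\xi(t)=\Phi(t,s)\xi(s)+O(\delta),\qquad v(t)=\Phi(t,s)v(s)+O(\delta), \tag{2.4}$$
uniformly for $0\le s\le t\le\sigma$.

We first bound the speed. By (b), $a(\rho)=\|Ay_\rho(t)\|$ is independent of $t$. The function $a$ is Lipschitz and $a(0)=0$. Suppose that $a(\rho)>0$ and that $a'(\rho)$ exists. Put
$$n(s)=J(v(s))/a(\rho),\qquad k(s)=\Phi(\sigma,s)^*n(\sigma).$$
Then $\|k(s)\|\le1$, and (2.4) gives $\langle v(s),k(s)\rangle=a(\rho)+O(\delta)$. By (2.1), $k\to n$ uniformly as $\delta\to0$. Since $a(\rho-\delta)=\|v(s)-\delta w(s)\|$, we get
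$$\frac{a(\rho)-a(\rho-\delta)}\delta\le\langle w(s),n(s)\rangle=\langle\Phi(\sigma,s)B(s)\Phi(s,0)\xi(0),n(\sigma)\rangle+o(1),$$
uniformly in $s$. Averaging over $s$ and using Lemma 2.4 gives $a'(\rho)\le\omega_1$. Hence $a(1)\le\omega_1$.

Now take $\rho=1$. Since $\|y_{1-\delta}(s)\|\le1-\delta$, we have $\langle\xi(s),j(s)\rangle\ge1$. Thus $\|\xi(s)\|=1$ and $j(s)=J(\xi(s))$. This time put $k(s)=\Phi(\sigma,s)^*j(\sigma)$. By (2.4), $\langle\xi(s),k(s)\rangle=1+O(\delta)$, so $k\to j$ uniformly.

For fixed $x\in E$ we have $\frac d{ds}\langle x,k(s)\rangle=\langle B(s)x,k(s)\rangle$. Therefore (2.4) and Lemma 2.4 give
$$\begin{aligned}\int_0^\sigma\langle\dot y_1,dk\rangle&=-\int_0^\sigma\langle\Phi(\sigma,s)B(s)\Phi(s,0)v(0),j(\sigma)\rangle\,ds+O(\delta)\\&\le\omega_1a(1)\sigma+O(\delta)\le\omega_1^2\sigma+O(\delta).\end{aligned}$$
Let $\delta\to0$. □

We next remove the isometry assumptions by passing to a longer time interval.

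**Lemma 2.6.** *Let $E$ be uniformly smooth or uniformly convex. For each $\varepsilon>0$ there are $\tau,\gamma>0$ with the following property. Let $x,z\in K$, $d=\|x-z\|>0$, $\|Az\|\le\gamma d$, and $y(t)=S(t)x$. If $j:[0,\tau]\to E^*$ is $\ell$-Lipschitz and*
$$\|j(t)\|\le1,\qquad\langle y(t)-z,j(t)\rangle\ge(1-\gamma)d\qquad(0\le t\le\tau),$$
*then $\int_0^\tau\langle\dot y,dj\rangle\le(\omega^2+\varepsilon)\tau d$.*

*Proof.* Suppose that the assertion fails with $\tau=N$ and $\gamma=N^{-2}$ for every $N\in\mathbb N$. Translate and dilate each counterexample so that $z=0$ and $d=1$. This does not change $L$. Denote the resulting data by $K_N,T_N,S_N,x_N,j_N$, and put
$$y_{N,\rho}(t)=S_N(t)(\rho x_N),\qquad I_N(a,b)=\int_a^b\langle\dot y_{N,1},dj_N\rangle.$$
These orbits have speed at most $\ell+1$, and $\|y_{N,0}(t)\|\le t/N^2$. Moreover,
$$|I_N(a,b)|\le\ell(\ell+1)(b-a),\qquad I_N(0,N)>(\omega^2+\varepsilon)N.$$

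Take $\sigma=\sigma(L,\varepsilon/3)$ from Lemma 2.5. For large $N$,
$$\int_0^{N-\sqrt N}I_N(t,t+\sigma)\,dt=\sigma I_N(0,N)+O(\sqrt N).$$
Hence the set
$$G_N=\{t\in[0,N-\sqrt N]:I_N(t,t+\sigma)\ge(\omega^2+\varepsilon/2)\sigma\}$$
has measure at least a fixed positive multiple of $N$.

The function
$$H_N(t)=\int_0^1\!\!\int_0^\infty e^{-s}\|y_{N,\rho}(t+s)-y_{N,\rho}(t)\|\,ds\,d\rho$$
is nonincreasing, with values in $[0,\ell+1]$. Thus
$$\int_0^N\big(H_N(t)-H_N(t+\sqrt N)\big)\,dt\le(\ell+1)\sqrt N,$$
and we can choose $t_N\in G_N$ such that
$$H_N(t_N)-H_N(t_N+\sqrt N)\to0. \tag{2.5}$$

Let $\widetilde E$ be the ultrapower of $E$ along a free ultrafilter on $\mathbb N$ (see [12]). It inherits uniform smoothness or uniform convexity. The sets $K_N$ define a closed convex set $\widetilde K\subset\widetilde E$, and the mappings $T_N$ define an $L$-Lipschitz pseudocontraction of $\widetilde K$. For $t\ge0$, put
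$$y_\rho(t)=(y_{N,\rho}(t_N+t))_N,\qquad j(t)=(j_N(t_N+t))_N\in\widetilde E^*.$$
The entries of $j(t)$ are defined for all large $N$.

By (2.2), the $y_\rho$ are orbits. They satisfy (a) of Lemma 2.5, and $j(t)\in J(y_1(t))$. The norms in the definition of $H_N$ are equi-Lipschitz in $(\rho,s)$ and bounded by $(\ell+1)s$, so these integrals pass to the limit. By (2.5), the nonnegative continuous function
$$(\rho,s)\mapsto\|y_\rho(s)-y_\rho(0)\|-\|y_\rho(t+s)-y_\rho(t)\|$$
has weighted integral zero for each $t$. This proves (b).

Finally, the curves $\dot y_{N,1}$ and $j_N$ are equi-Lipschitz, so Riemann–Stieltjes sums approximate $I_N(t_N,t_N+\sigma)$ uniformly in $N$. Hence $\int_0^\sigma\langle\dot y_1,dj\rangle\ge(\omega^2+\varepsilon/2)\sigma$, contradicting Lemma 2.5. □

The last lemma is our substitute for (1.3).

**Lemma 2.7.** *Let $(E,K)$ be reduced. Let $\kappa=L^2+1$, or let $E$ be uniformly smooth or uniformly convex and $\kappa=L^2-1$. For each $\kappa'>\kappa$ there is $\tau>0$ such that, for each $M>0$, the following holds with suitable $h_0,C>0$.*

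*Let $0<h\le h_0$ and $z,x_0,\dots,x_m\in K$. Suppose that $e_k=x_k-z$ satisfies*
$$e_{k+1}=(1-\beta_k)\big(e_k-\alpha_k(Ax_k-Az)\big)+r_k,\qquad0\le k<m, \tag{2.6}$$
*where $0<\alpha_k\le h$, $0\le\beta_k<1$ and*
$$\tau\le\sum\alpha_k\le\tau+h,\qquad\|Az\|+\sum\beta_k+\sum\|r_k\|\le Mh.$$
*Then $\|e_k\|\le(1+Ch)\|e_0\|+Ch$ for all $k\le m$, and*
$$\|e_m\|\le\Big(1-\sum\beta_k+\tfrac12\kappa'\tau h\Big)\|e_0\|+\sum\|r_k\|+Ch^{3/2}.$$

*Proof.* Fix $0<\varepsilon<\kappa'-\kappa$. Take $\tau$ from Lemma 2.6 if $\kappa=L^2-1$, and $\tau=1$ otherwise. Implied constants depend only on $L,\tau,M$. Write $d=\|e_0\|$.

By Lemma 2.2, choose $B_k\in\mathcal A(E)$ with $\|Ax_k-Az-B_ke_k\|\le h^2$. Define
$$w_0=e_0,\qquad w_{k+1}=(I-\alpha_kB_k)w_k.$$
By Lemma 2.3, every product of consecutive factors $I-\alpha_kB_k$ has norm at most $1+\frac12(L^2+1)\tau h+O(h^2)$. Hence
$$\Big\|e_k-\prod_{i<k}(1-\beta_i)\,w_k\Big\|\le\sum\|r_i\|+O(h^2). \tag{2.7}$$
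This gives the first assertion. Since $\prod(1-\beta_i)=1-\sum\beta_i+O(h^2)$, the second will follow from
$$\|w_m\|\le\big(1+\tfrac12(\kappa+\varepsilon)\tau h\big)d+O\big(h^{3/2}(d+1)\big). \tag{2.8}$$
The product bound gives (2.8) if $\kappa=L^2+1$ or $d\le\sqrt h$. We may therefore assume that
$$\kappa=\omega^2,\qquad d>\sqrt h,\qquad\|w_m\|>d.$$

Put $t_k=\sum_{i<k}\alpha_i$ and $y(t)=S(t)x_0$. By (2.7), $e_k=w_k+O(\sqrt h\,d)$. In particular, $e_k$ and $Ax_k$ are $O(d)$. From (2.2) and (2.6),
$$\sum\|x_{k+1}-S(\alpha_k)x_k\|=O(h(d+1))=O(\sqrt h\,d).$$
Nonexpansiveness gives $x_k=y(t_k)+O(\sqrt h\,d)$. Thus, for $t_k\le t\le t_{k+1}$,
$$y(t)-z=w_k+O(\sqrt h\,d),\qquad\dot y(t)=-B_kw_k+O(\sqrt h\,d). \tag{2.9}$$

Now set
$$U_k=\Big(1-\frac{\alpha_k}h\Big)I+\frac{\alpha_k}he^{-hB_k}.$$
Then $\|U_k\|\le1$ and $\|I-U_k\|\le\ell\alpha_k$. Expansion of the exponential gives
$$I-\alpha_kB_k=U_k-\tfrac h2(I-U_k)B_k+O(h^2\alpha_k).$$
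Choose a unit functional $j_m$ with $\langle w_m,j_m\rangle=\|w_m\|$, and define $j_k=U_k^*j_{k+1}$. Let $j$ be the piecewise affine curve with $j(t_k)=j_k$. It is $\ell$-Lipschitz and has norm at most one. Moreover,
$$\langle w_{k+1},j_{k+1}\rangle=\langle w_k,j_k\rangle-\tfrac h2\langle B_kw_k,j_{k+1}-j_k\rangle+O(h^2\alpha_kd). \tag{2.10}$$

Summing from $k$ to $m-1$ gives $\langle w_k,j_k\rangle\ge d-O(hd)$. By (2.9),
$$\langle y(t)-z,j(t)\rangle\ge d-O(\sqrt h\,d).$$
Also $\|Az\|\le M\sqrt h\,d$, so Lemma 2.6 applies when $h$ is small. Summing (2.10) over all $k$ and using (2.9), we conclude that
$$\|w_m\|\le d+\frac h2\int_0^\tau\langle\dot y,dj\rangle+O(h^{3/2}d)\le d+\tfrac12(\omega^2+\varepsilon)\tau hd+O(h^{3/2}d).$$
This proves (2.8). □

## 3. Main Results

**Theorem 3.1.** *Let $E,K,T$ be as in Theorem 1.1, with $L>1$. Put*
$$\kappa=\begin{cases}L^2-1,&\text{if $E$ is uniformly smooth or uniformly convex},\\ L^2+1,&\text{otherwise}.\end{cases}$$
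*Let $\alpha_n,\beta_n\in(0,1)$ satisfy* (C1) *and*

(C2′) $\beta_n/\alpha_n\to0$ *and* $c:=\limsup\alpha_n^2/\beta_n<2/\kappa$;

(C3′) *the sequence in* (C3) *is bounded.*

*Then, for every $u\in K$ and every bounded sequence $\{u_n\}\subset K$, the iterates (1.2) satisfy*
$$\limsup_{n\to\infty}\|x_n-Qu\|\le\frac{\limsup_{n\to\infty}\|u_n-u\|}{1-c\kappa/2}. \tag{3.1}$$
*In particular, $x_n\to Qu$ strongly whenever $u_n\to u$.*

The hypotheses on $E$ and $K$ hold automatically if $E$ is uniformly smooth, or is uniformly convex with a uniformly Gâteaux differentiable norm.

*Proof.* Put $\theta_n=\beta_n/((1-\beta_n)\alpha_n)$. Then $\theta_n\to0$ and $\limsup\alpha_n/\theta_n=c$. The identity
$$1-\frac{\theta_{n-1}}{\theta_n}=\frac{1-\beta_n}{1-\beta_{n-1}}\left(\frac{1-\beta_{n-1}}{1-\beta_n}-\frac{\alpha_n\beta_{n-1}}{\alpha_{n-1}\beta_n}\right)$$
and (C3′) give
$$|\log(\theta_n/\theta_{n-1})|=O(\beta_n). \tag{3.2}$$
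As in [11, 18], we compare the iterates with the path of Lemma 2.1, for which $z_{\theta_n}\to Qu$. Only the countably many points $u,u_n,x_n,z_{\theta_n}$ and the limit $Qu$ are involved, so we may assume that $(E,K)$ is reduced.

Let $\mu=\limsup\|u_n-u\|$. Fix $\mu'>\mu$, $c'>c$, $\kappa'>\kappa$ and $q$ with $c'\kappa'/2<q<1$. Take $\tau$ from Lemma 2.7.

Divide the indices into consecutive *blocks*, ending each block as soon as its sum of $\alpha_k$ reaches $\tau$. The sum of $\beta_k$ over a block tends to zero. For a small fixed $\delta>0$, group consecutive blocks into *stages*, ending each stage as soon as its sum of $\beta_k$ reaches $\delta$.

On a stage beginning at index $N$, put
$$\theta=\theta_N,\qquad z=z_\theta,\qquad h=c'\theta,\qquad e_k=x_k-z.$$
Since $Az=\theta(u-z)$, algorithm (1.2) has the form (2.6), with
$$r_k=\beta_k\Big(u_k-u+\Big(1-\frac\theta{\theta_k}\Big)(u-z)\Big).$$

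By (3.2), $\theta_k/\theta=1+O(\delta)$ on all sufficiently late stages, with an implied constant independent of $\delta\le1$. We can therefore fix $\delta$ so small that, on all late stages,
$$\alpha_k\le h,\qquad\|r_k\|\le\tfrac12(\mu+\mu')\beta_k,$$
and the sum $b$ of $\beta_k$ over any block satisfies
$$\frac{c'\kappa'}{2q}\,\theta\tau\le b\le2\theta\tau.$$
Thus Lemma 2.7 applies to all late blocks with a single constant $M$. We have $\frac12\kappa'\tau h\le qb$ and $h^{3/2}=o(b)$. Hence, for every sufficiently late block $\{n,\dots,m-1\}$,
$$\|e_m\|\le\big(1-(1-q)b\big)\|e_n\|+\mu'b.$$
With $R=\mu'/(1-q)$, this gives
$$(\|e_m\|-R)^+\le\exp(-(1-q)b)\,(\|e_n\|-R)^+. \tag{3.3}$$

Let $N_i$ be the first index of the $i$th stage, and put $d_i=(\|x_{N_i}-Qu\|-R)^+$. Iterating (3.3) through a stage and using $z_{\theta_{N_i}}\to Qu$, we obtain
$$d_{i+1}\le\exp(-(1-q)\delta)\,d_i+o(1).$$
Therefore $d_i\to0$. Inequality (3.3) now controls the first index of every block, and the first assertion of Lemma 2.7 controls the remaining indices. It follows that $\limsup\|x_n-Qu\|\le R$. Letting $\mu'\downarrow\mu$ and $q\downarrow c\kappa/2$ proves (3.1). □

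The next result shows that, with $\kappa=L^2-1$, neither the threshold nor the factor in (3.1) can be improved.

**Theorem 3.2.** *Suppose that $E$ contains a subspace $K$ isometric to the Euclidean plane $\mathbb C$. Let $Tx=(1+i\omega)x$, which is an $L$-Lipschitz pseudocontraction of $K$ whose only fixed point is $0$. Assume* (C1) *and $\alpha_n^2/\beta_n\to c<\infty$. Put $q=c(L^2-1)/2$, $u=0$ and $x_0=1$.*

(i) *If $q<1$ and $\mu>0$, there are $u_n\in K$ with $\|u_n\|=\mu$ and $\|x_n\|\to\mu/(1-q)$.*

(ii) *If $q\ge1$, there are $u_n\to0$ in $K$ with $\|x_n\|\ge1$ for all $n$.*

(iii) *If $q>1$ and $u_n=0$ for all $n$, then $\|x_n\|\to\infty$.*

*Proof.* Here $x_{n+1}=\lambda_nx_n+\beta_nu_n$, with $\lambda_n=(1-\beta_n)(1+i\omega\alpha_n)$. We can write
$$|\lambda_n|=1-(1-q_n)\beta_n,\qquad q_n\to q.$$
Given $\mu_n\ge0$, choose $u_n$ of modulus $\mu_n$ with the same argument as $\lambda_nx_n$. Then
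$$|x_{n+1}|=\big(1-(1-q_n)\beta_n\big)|x_n|+\beta_n\mu_n.$$
Since $\sum\beta_n=\infty$, the choices $\mu_n=\mu$ and $\mu_n=0$ give (i) and (iii), respectively. For (ii), take $\mu_n=(1-q_n)^+\to0$ and use induction. □

**Remark 3.3.** Let $a,b>0$, $0<s\le\frac12$, and
$$\alpha_n=a(n+n_0)^{-s},\qquad\beta_n=b(n+n_0)^{-2s},$$
with $n_0$ large. These parameters violate (C2). They satisfy (C1) and $\beta_n/\alpha_n\to0$. They also satisfy (C3′), because the difference inside the absolute value in (C3) is $O(1/n)$.

The span of $\cos2\pi t$ and $\sin2\pi t$ in $L^p[0,1]$ is a Euclidean plane. So fix $1<p<\infty$ and $L>1$. By Theorems 3.1 and 3.2, algorithm (1.2) converges to a fixed point for all admissible $K\subset L^p[0,1]$, $T$, $x_0$ and $u_n\to u$ if and only if
$$a^2(L^2-1)<2b.$$
This condition does not depend on $p$.

**Remark 3.4.** The constant $L^2-1$ cannot be obtained from the Lipschitz constant of a single step. On $\ell_4^2$, let $T(a,b)=\sqrt8\,(-b,a)$, so that $L^2=8$. The identity
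$$a^4+b^4-\sqrt8\,ab(b^2-a^2)=(b^2-a^2-\sqrt2\,ab)^2$$
shows that $T$ is pseudocontractive and that $\langle Tx,J(x)\rangle=1$ for some unit vector $x$.

The smooth function $t\mapsto\|e^{-tA}x\|$ is nonincreasing on $\mathbb R$ and has derivative zero at $0$. Its second derivative therefore vanishes there too. Since $T^2=-8I$, we have $\langle A^2x,J(x)\rangle=-9$. Hence
$$\|T_\alpha x\|=\big\|e^{-\alpha A}x-\tfrac12\alpha^2A^2x\big\|+O(\alpha^3)=1+\tfrac12(L^2+1)\alpha^2+O(\alpha^3).$$
Thus (1.3) fails, and the bound in Lemma 2.3 is attained, in a space that is both uniformly smooth and uniformly convex.

**Remark 3.5.** For the whole class of spaces in Theorem 1.1, our results place the best threshold between $2/(L^2+1)$ and $2/(L^2-1)$. We have not determined it for that class.

## References

[1] A. B. Bakushinskii, B. T. Polyak, *On the solution of variational inequalities*, Soviet Math. Dokl., **15** (1974), 1705–1710.

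[2] Y. Benyamini, J. Lindenstrauss, *Geometric nonlinear functional analysis, Vol. 1*, Amer. Math. Soc., Providence, (2000).

[3] R. P. Boas, *Entire functions*, Academic Press, New York, (1954).

[4] A. Browder, *On Bernstein's inequality and the norm of Hermitian operators*, Amer. Math. Monthly, **78** (1971), 871–873.

[5] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[6] R. E. Bruck, *On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces*, Israel J. Math., **38** (1981), 304–314.

[7] Y. Cai, W. Zheng, *Last-iterate convergence of anchored gradient descent*, arXiv:2604.12235, (2026).

[8] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905, (2026).

[9] C. E. Chidume, S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc., **129** (2001), 2359–2363.

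[10] C. E. Chidume, A. Udomene, *Strong convergence theorems for uniformly continuous pseudocontractive maps*, J. Math. Anal. Appl., **323** (2006), 88–99.

[11] C. E. Chidume, H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc., **132** (2004), 831–840.

[12] S. Heinrich, *Ultraproducts in Banach space theory*, J. Reine Angew. Math., **313** (1980), 72–104.

[13] T. Kato, *Nonlinear semigroups and evolution equations*, J. Math. Soc. Japan, **19** (1967), 508–520.

[14] Y. Katznelson, L. Tzafriri, *On power bounded operators*, J. Funct. Anal., **68** (1986), 313–328.

[15] C. H. Morales, J. S. Jung, *Convergence of paths for pseudocontractive mappings in Banach spaces*, Proc. Amer. Math. Soc., **128** (2000), 3411–3419.

[16] J. Schu, *Approximating fixed points of Lipschitzian pseudocontractive mappings*, Houston J. Math., **19** (1993), 107–115.

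[17] A. M. Sinclair, *The norm of a hermitian element in a Banach algebra*, Proc. Amer. Math. Soc., **28** (1971), 446–450.

[18] Z. Yao, L.-J. Zhu, S. M. Kang, Y.-C. Liou, *Iterative algorithms with perturbations for Lipschitz pseudocontractive mappings in Banach spaces*, J. Nonlinear Sci. Appl., **8** (2015), 935–943.

[19] A. Surina, A. Suggala, G. Tsoukalas, A. Kovsharov, S. Shirobokov, F. J. R. Ruiz, P. Kohli, S. Chaudhuri, *An improved last-iterate convergence rate for anchored gradient descent ascent*, arXiv:2604.03782, (2026).
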